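# A Plant-Independent Communication Radius for Dynamically Decoupled Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed $Q$-learning for identical, dynamically decoupled linear agents produces a static controller without using a model. An unknown model also means that the range of communication has to be chosen without knowing the plant. We ask how close to the centralized Linear Quadratic Regulator (LQR) a static controller of fixed range can be. We assume that the state weight is $(I+\mathcal L)\otimes Q$, where $\mathcal L$ is the Laplacian of a finite simple graph, and that the initial states are uncorrelated with a common covariance. We show that $O(\varepsilon^{-4}\log^3(2/\varepsilon))$ hops bring the expected cost within a factor $1+\varepsilon$ of the optimum. The constant is absolute: it is the same for every such graph and every stabilizable and detectable plant. We also construct an example on cycles for which every static linear gain of range $r$ loses a factor $1+\Omega(r^{-2})$. This order is optimal on cycles. Hence the exponential rates known for individual plants cannot be made uniform.

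## I. Introduction

A large network is usually controlled by letting each agent react to the states of nearby agents. The size of this neighborhood determines both the communication load and the achievable performance. In data-guided control it is fixed before the dynamics are known, so a useful guarantee should not involve the plant.

Structured design for identical agents has a long history. Spatial invariance was exploited in [1], and decoupled agents with a common cost were treated in [2]. Alemzadeh and Mesbahi [3] gave a model-free method for the latter setting, building on [4]. Their limiting controller assigns to each agent its own LQR gain, and so makes no use of the coupling.

The benefit of a longer range has since been quantified. Shin et al. [5] proved that truncating the centralized gain at $r$ hops has a loss exponentially small in $r$. Their constants depend on norm, stabilizability and detectability bounds, and the graph must have subexponential growth. Zhang, Li and Li [6] treated spatially decaying plants, with rates depending on the plant and the network size. Controllers with memory were analyzed through graph filters in [7] and, under uniform regularity and growth assumptions, in [8]. These works allow coupled dynamics, which we do not, but none gives a radius independent of the plant. The lower bounds in [9] and [10] concern other restrictions, namely relative feedback on lattices and limited model information.

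Our contribution is to bound from both sides how far the controller of [3] can be improved by static linear feedback of range $r$, uniformly over plants.

- For the expected cost with uncorrelated initial states of common covariance, a radius polynomial in $1/\varepsilon$ suffices on all simple graphs (Theorem 1). No bound on degrees, growth, state dimension or stability margins is needed. The controller is a plant-independent combination of single-agent LQR gains.
- On grids and tori of fixed dimension, the relative loss is $O(r^{-2})$ from every initial state (Theorem 2).
- On long cycles, a stable single-input plant of order $O(r)$ forces a relative loss $\Omega(r^{-2})$ on every stabilizing static gain of range $r$, even one designed with full knowledge of the model (Theorem 3).

Section II collects the tools and §III states the problem. The upper bounds are proved in §IV and the lower bound in §V. Section VI lists what remains open.

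## II. Mathematical Preliminaries

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $|v|_\Gamma^2=v^*\Gamma v$. The constants $c,C>0$ and those in $O(\cdot)$ are absolute and may change between occurrences.

Graphs are finite, undirected and simple, with $N$ nodes, degrees $d_i\le d_{\max}$ and Laplacian $\mathcal L$. A block matrix indexed by the nodes is *$r$-local* if its $(i,j)$ block vanishes whenever $\operatorname{dist}(i,j)>r$. Besides standard LQR theory [11], we use three known results.

**(F1) Restricted invertibility** ([12], in the form of [13, Theorem 2]). Let $v_1,\dots,v_k\in\mathbb R^N$ satisfy $\sum v_iv_i^\top=I$, and let $0<\eta<1$. Then some $\lfloor(1-\eta)^2N\rfloor$ of these vectors form a matrix of full column rank with smallest singular value at least $\eta\sqrt{N/k}$.

**(F2) Polynomial steps.** Let $0\le a<b\le t_0$ and $0<\zeta<1/2$. There is a polynomial $h$ of degree $O\big(\sqrt{t_0}\log(1/\zeta)/(\sqrt b-\sqrt a)\big)$ such that $0\le h\le1$ on $[0,t_0]$, $h\ge1-\zeta$ on $[0,a]$, and $h\le\zeta$ on $[b,t_0]$.

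Indeed, [14, Lemma 25] gives a polynomial $s:[-2,2]\to[0,1]$ of degree $O(\gamma^{-1}\log(1/\zeta))$ that is within $\zeta/2$ of the unit step outside $(-\gamma,\gamma)$. Choose $x_0-\gamma=\sqrt{a/t_0}$ and $x_0+\gamma=\sqrt{b/t_0}$, and define $h(t_0x^2)=s(x_0-x)s(x_0+x)$.

**(F3) Löwner's theorem** [15, Chapter V]. Suppose $p:(0,\infty)\to[0,\infty)$ satisfies $p(S)\preceq p(S')$ for all symmetric matrices $0\prec S\preceq S'$ of every size. Then
$$p(q)=\alpha+\beta q+\int_{(0,\infty)}\frac{q}{s+q}\,d\mu(s)$$
with $\alpha,\beta\ge0$ and a positive measure $\mu$.

## III. Problem Setup

### A. Distributed LQR Problem

Agent $i$ evolves as
$$x^{(i)}_{t+1}=Ax^{(i)}_t+Bu^{(i)}_t,\qquad x^{(i)}_t\in\mathbb R^n,\quad u^{(i)}_t\in\mathbb R^m .$$
A *plant* is a tuple $(A,B,Q,R,\Sigma)$ with $Q,\Sigma\succeq0$, $R\succ0$, $(A,B)$ stabilizable and $(A,Q^{1/2})$ detectable. The stacked initial state satisfies $\mathbb E\,x_0x_0^\top=I\otimes\Sigma$. For an $N\times N$ matrix $S\succ0$ and the feedback $u_t=-\mathbf Kx_t$, let
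$$J_S(\mathbf K)=\mathbb E\sum_{t\ge0}c_S(x_t,u_t),\qquad c_S(x,u)=x^\top(S\otimes Q)x+u^\top(I\otimes R)u .$$
For a stabilizing gain, this is also the average cost under white process noise of covariance $I\otimes\Sigma$.

The network objective is $J=J_M$ with $M=I+\mathcal L$. It is the compact form of the cost in [3], without discounting. Its minimum over all controllers is denoted by $J^*$.

### B. Centralized Solution

For $q>0$, let $P(q)$ be the stabilizing Riccati solution for $(A,B,qQ,R)$, and put
$$\Gamma(q)=R+B^\top P(q)B,\qquad K(q)=\Gamma(q)^{-1}B^\top P(q)A,\qquad p(q)=\operatorname{tr}(\Sigma P(q)).$$
If $S=\sum q_jE_j$ is a spectral decomposition, write $P(S)=\sum E_j\otimes P(q_j)$, and define $\Gamma(S)$ and $K(S)$ likewise. Diagonalizing $S$ decouples the problem. Thus $K(S)$ is optimal for $J_S$, with cost $\operatorname{tr}p(S)$. In particular $J^*=\operatorname{tr}p(M)$, while the limiting controller of [3] is $I\otimes K(1)$.

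Completing squares gives, along any trajectory,
$$\Lambda_T(S):=\sum_{t<T}c_S(x_t,u_t)+|x_T|^2_{P(S)}=|x_0|_{P(S)}^2+\sum_{t<T}|u_t+K(S)x_t|^2_{\Gamma(S)}.\tag{1}$$
Since $P(S)$ is an optimal cost, $S'\preceq aS$ with $a\ge1$ implies
$$P(S')\preceq aP(S),\qquad\Gamma(S')\preceq a\Gamma(S),\qquad\Lambda_T(S')\le a\Lambda_T(S).\tag{2}$$
In particular, $p$ is nondecreasing and $p(aq)\le ap(q)$. Moreover, $y^\top p(S)y$ is the optimal expected cost from $x_0=y\otimes\xi$ with $\mathbb E\,\xi\xi^\top=\Sigma$. This is monotone in $S$, so (F3) applies to $p$.

## IV. Distributed Gain Synthesis

### A. Mixing Single-Agent Gains

We use controllers of the form
$$\mathbf K=\sum_jY_j\otimes K(q_j),\qquad\sum_jY_j=I.\tag{3}$$
The following small-gain argument shows that the $Y_j$ need only be close to orthogonal projections, with a tolerance that does not involve the plant.

**Lemma 1.** *Let $E_j$ be orthogonal projections summing to $I$, let $1\le q_j\le\bar q$, and put $S=\sum q_jE_j$. If $\beta:=\bar q\sum_j\|Y_j-E_j\|<1$, then (3) is stabilizing and*
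$$J_S(\mathbf K)\le\frac{\operatorname{tr}p(S)}{1-\beta^2}.$$

*Proof.* Since $\sum(E_j-Y_j)=0$, the closed loop satisfies
$$u_t+K(S)x_t=\sum_j\big((E_j-Y_j)\otimes I\big)\big(u_t+K(q_jI)x_t\big).$$
Apply the triangle inequality over $t<T$ in the norm weighted by $I\otimes\Gamma(1)$. We have $\Gamma(S)\preceq\bar q\,I\otimes\Gamma(1)$ and $\Gamma(1)\preceq\Gamma(q_j)$, so (1) and (2) give
$$\Big(\sum_{t<T}|u_t+K(S)x_t|^2_{\Gamma(S)}\Big)^{1/2}\le\sqrt{\bar q}\sum_j\|E_j-Y_j\|\,\Lambda_T(q_jI)^{1/2}\le\beta\Lambda_T(S)^{1/2}.$$
By (1), $\Lambda_T(S)\le|x_0|^2_{P(S)}/(1-\beta^2)$ for all $T$ and $x_0$. This proves the cost bound. It also shows that $u_t$ and $(I\otimes Q^{1/2})x_t$ are square summable, so detectability gives $x_t\to0$. ∎

The spectral projections of $M$ need not be close to local matrices, so we construct substitutes. Selecting nodes for each spectral band is an idea from critically sampled graph filter banks [16]. Here we give up a small fraction of the dimensions in exchange for conditioning that is independent of the graph.

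**Lemma 2.** *Let $H$ be a symmetric $1$-local $N\times N$ matrix with $I\preceq H\preceq\kappa I$, where $\kappa\ge2$. Let $0<\delta\le1/2$, $\eta=\delta/\kappa$ and $q_j=(1+\delta)^j$. Let $\ell$ be the least integer with $q_\ell\ge\kappa$, and let $\nu(t)$ count the eigenvalues of $H$ that are at most $t$.*

*There are orthogonal projections $\Pi_1\preceq\dots\preceq\Pi_\ell$ and $r$-local matrices $\hat\Pi_j$, with $r=O(\kappa^{3/2}\delta^{-5/2}\log^3(\kappa/\delta))$, such that*

- *(a)* $\operatorname{rank}\Pi_j\ge\nu(q_{j-1})-3\eta N$;
- *(b)* $\|D_j\Pi_j\|\le\eta$, *where $D_j$ is the spectral projection of $H$ for $(q_{j+1},\infty)$;*
- *(c)* $\|\hat\Pi_j-\Pi_j\|\le\eta/\ell$.

*Proof.* If $N<1/\eta$, let $\Pi_j=\hat\Pi_j$ be the spectral projection for $[1,q_j]$. It is a polynomial in $H$ of degree less than $N$, so all claims hold. Assume now that $N\ge1/\eta$, and set
$$\sigma=\frac{\eta}{2\sqrt\ell},\qquad\zeta=\frac{\eta\sigma}{\ell}.$$

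For $-1\le j\le\ell$, take $h_j$ from (F2) with $(a,b,t_0)=(q_j,q_{j+1},q_{\ell+1})$. For $1\le j\le\ell$, put $g_j=h_j(1-h_{j-2})$. These polynomials have degree at most $r_0=O(\sqrt\kappa\,\delta^{-1}\log(1/\zeta))$. Within $[1,\kappa]$ they satisfy
$$0\le g_j\le1,\qquad g_j\ge(1-\zeta)^2\text{ on }[q_{j-1},q_j],\qquad g_j\le\zeta\text{ outside }(q_{j-2},q_{j+1}).$$
The closed intervals cover $[1,\kappa]$, and no point lies in more than three of the open ones. Hence $F=\sum_jg_j(H)^2$ satisfies $I/4\preceq F\preceq4I$.

Apply (F1) to the $N\ell$ vectors $F^{-1/2}g_j(H)e_i$. Let $W$ have the columns $g_j(H)e_i$ for the selected pairs $(j,i)$. It has at least $N-3\eta N$ columns, they are independent, and its singular values lie in $[\sigma,2]$. Every column submatrix inherits these singular value bounds. Let $W_j$ consist of the columns whose band index is at most $j$, and let $\Pi_j$ project onto its range.

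For (b), we have
$$\|D_jW_j\|^2\le\Big\|\sum_{k\le j}D_jg_k(H)^2D_j\Big\|\le\ell\zeta^2 ,$$
so $\|D_j\Pi_j\|\le\sqrt\ell\,\zeta/\sigma\le\eta$.

For (a), apply the same estimate to the columns with band index greater than $j$. A unit vector in their span has a component of norm at most $\eta<1$ in the spectral subspace for $[1,q_{j-1}]$. The two spaces therefore intersect trivially, and there are at most $N-\nu(q_{j-1})$ such columns. The remaining columns span the range of $\Pi_j$.

For (c), the matrix $W_jW_j^\top$ is $2r_0$-local and has spectrum in $\{0\}\cup[\sigma^2,4]$. Take $h$ from (F2) with $(a,b,t_0)=(0,\sigma^2,4)$, and put $\hat\Pi_j=I-h(W_jW_j^\top)$. The error is at most $\zeta\le\eta/\ell$, and the range is $O(r_0\sigma^{-1}\log(1/\zeta))$. Since $\ell=O(\delta^{-1}\log\kappa)$, this gives the stated $r$. ∎

The next lemma removes the dependence on $\kappa$ by disconnecting nodes of large degree.

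**Lemma 3.** *Call node $i$ heavy if $d_i>1/\delta$, and light otherwise. Obtain $M^\circ$ from $M$ by setting to zero all off-diagonal entries in heavy rows and columns. For every plant,*
$$\operatorname{tr}p(M^\circ)\le(1+2\delta)\operatorname{tr}p(M).$$

*Proof.* The two matrices have equal traces. By (F3), it therefore suffices to treat $f(q)=q/(s+q)$ with $s>0$. Put $G=(sI+M)^{-1}$ and $G^\circ=(sI+M^\circ)^{-1}$, so that
$$\operatorname{tr}f(M^\circ)-\operatorname{tr}f(M)=s\sum_i(G_{ii}-G^\circ_{ii}).$$
The matrix $sI+M$ is strictly diagonally dominant with nonpositive off-diagonal entries, so $G$ is entrywise nonnegative. The column sums of $G$ equal $1/(s+1)$. Consequently,
$$(s+1+d_k)G_{ki}=\mathbf 1_{k=i}+\sum_{j\sim k}G_{ji}\le\mathbf 1_{k=i}+\frac1{s+1}.\tag{4}$$

We claim that $s(G_{ii}-G_{ii}^\circ)\le\delta f(M_{ii})$ for all $i$. If $i$ is heavy, then $G^\circ_{ii}=1/(s+1+d_i)$, and (4) bounds the left side by $1/(s+1+d_i)\le\delta f(M_{ii})$.

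If $i$ is light, let $v=(G-G^\circ)e_i$. The vector $G^\circ e_i$ vanishes at heavy nodes, so (4) gives $sv_k\le\delta$ there. At each light node $k$,
$$(s+1+d_k)v_k=\sum_{j\sim k}v_j .$$
A positive maximum of $v$ must therefore occur at a heavy node, and $sv_k\le\delta$ for all $k$. The last equation with $k=i$ now gives $sv_i\le\delta d_i/(s+1+d_i)$, proving the claim.

Finally, $M\preceq2D$, where $D$ is the diagonal part of $M$. Thus
$$\operatorname{tr}f(M)\ge\operatorname{tr}\big(M(sI+2D)^{-1}\big)\ge\tfrac12\sum_if(M_{ii}).$$
Summing the claim over $i$ finishes the proof. ∎

### B. Main Results

**Algorithm 1** (input: the graph and $0<\delta\le1/16$).

1. Let $H$ be the principal submatrix of $M$ on the light nodes. Set $\kappa=2+2\min\{d_{\max},1/\delta\}$.
2. Apply Lemma 2 to $H$ on the subgraph induced by the light nodes. Set $\hat\Pi_0=0$ and $\hat\Pi_{\ell+1}=I$.
3. Obtain $K(q_j)$ for all $q_j=(1+\delta)^j$ in $[1,8(1+d_{\max})]$.
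4. The light agents jointly use the gain $\mathbf K_H=\sum_{j=1}^{\ell+1}(\hat\Pi_j-\hat\Pi_{j-1})\otimes K(q_{j+1})$.
5. A heavy agent $i$ uses the gain $K(q_j)$ on its own state, with the least $q_j\ge1+d_i$.

Steps 2 and 4 are skipped if there are no light nodes. Only step 3 depends on the plant.

**Theorem 1.** *For every finite simple graph and $0<\varepsilon\le1$, there are $O(\varepsilon^{-1}\log(2+d_{\max}))$ weights $q_j$ and $r$-local matrices $Y_j$, depending only on the graph and $\varepsilon$, such that*
$$r\le C\min\{1+d_{\max},\varepsilon^{-1}\}^{3/2}\,\varepsilon^{-5/2}\log^3(2/\varepsilon)\le C\varepsilon^{-4}\log^3(2/\varepsilon)$$
*and, for every plant as in §III, the gain (3) is stabilizing with $J(\mathbf K)\le(1+\varepsilon)J^*$.*

*Proof.* We analyze Algorithm 1, whose gain has the form (3). Let $N'$ be the number of light nodes. By Gershgorin's theorem, $I\preceq H\preceq\kappa I$. Also $q_{\ell+2}\le4\kappa\le8(1+d_{\max})$. Set $\Pi_0=0$, $\Pi_{\ell+1}=I$ and
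$$S=\sum_{j=1}^{\ell+1}q_{j+1}(\Pi_j-\Pi_{j-1})=q_2I+\sum_{j=1}^\ell(q_{j+2}-q_{j+1})(I-\Pi_j).$$

Any two orthogonal projections satisfy $\|D+\Pi\|\le1+\|D\Pi\|$. Hence (b) gives $D_j\preceq I-\Pi_j+\eta I$, and
$$H\preceq q_2I+\sum_{j=1}^\ell(q_{j+2}-q_{j+1})D_j\preceq S+4\kappa\eta I\preceq(1+4\delta)S.\tag{5}$$

By (a) and the monotonicity of $p$,
$$\operatorname{tr}p(S)\le N'p(q_2)+\sum_{j=1}^\ell\big(p(q_{j+2})-p(q_{j+1})\big)\big(N'-\nu(q_{j-1})\big)+3\eta N'p(4\kappa).$$
An eigenvalue $\lambda\in(q_{k-1},q_k]$ of $H$, where $0\le k\le\ell$, contributes $p(q_{k+2})\le(1+\delta)^3p(\lambda)$ to the first two terms. The last term is at most $12\delta N'p(1)\le12\delta\operatorname{tr}p(H)$. Therefore
$$\operatorname{tr}p(S)\le\big((1+\delta)^3+12\delta\big)\operatorname{tr}p(H).\tag{6}$$

By (c), Lemma 1 applies with $\beta\le4\kappa\cdot2\eta=8\delta\le1/2$. Together with (5) and (6), it shows that $\mathbf K_H$ is stabilizing and
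$$J_H(\mathbf K_H)\le(1+C\delta)\operatorname{tr}p(H).$$
Each heavy agent $i$ is stable as well, and its cost for the weight $M_{ii}$ is at most $(1+\delta)p(M_{ii})$.

The closed loop is block diagonal, with one block for the light agents and one for each heavy agent. States in different blocks remain uncorrelated, so the entries deleted in Lemma 3 do not contribute to the expected cost. Thus
$$J(\mathbf K)=J_{M^\circ}(\mathbf K)\le(1+C\delta)\operatorname{tr}p(M^\circ)\le(1+C\delta)(1+2\delta)J^*.$$
Take $\delta$ to be a sufficiently small absolute multiple of $\varepsilon$. Lemma 2 gives the radius, and step 3 gives the number of weights. ∎

On lattices, a better rate follows from the folding rotations that underlie the local cosine bases of Coifman and Meyer [17].

**Theorem 2.** *Let the graph be a Cartesian product of $d$ paths or cycles, and let $r\ge Cd^2$. There is a matrix $S\succ0$, independent of the plant, such that for every plant $K(S)$ is $r$-local and stabilizing. From every initial state, its cost for the weight $M$ is at most $1+Cd^4/r^2$ times the optimum.*

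*Proof.* Fix $\ell\ge2$ and consider one factor. If it has fewer than $4\ell$ nodes, leave its Laplacian unchanged. Otherwise, divide it into at least two arcs, each having between $2\ell$ and $4\ell$ nodes. At each boundary between arcs, let $a_t,b_t$ be the $t$-th nodes on its two sides, for $1\le t\le\ell$. Rotate the basis pair $(e_{a_t},e_{b_t})$ through the angle
$$\theta_t=\frac\pi4\cdot\frac{\ell-t}{\ell-1}.$$

The first rotation diagonalizes the Laplacian block of $(a_1,b_1)$. The diagonal blocks of the other pairs equal $2I$ and do not change. The block $-I$ between consecutive pairs becomes minus a rotation through $\pm\pi/(4(\ell-1))$. The last pair is not rotated. So in the new basis each row has at most two entries linking different arcs, each of modulus at most $\pi/(2\ell)$.

Delete these entries and return to the original basis. The Laplacian changes by at most $\pi/\ell$ in norm, and the result has an orthonormal eigenbasis with supports of diameter at most $6\ell$.

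Let $S$ be $I$ plus the Kronecker sum of the modified Laplacians, with $\ell=\lfloor r/(6d)\rfloor$. Then $\|S-M\|\le\gamma:=\pi d/\ell\le1/2$. The product eigenbasis shows that $K(S)$ is $r$-local. It is stabilizing because $S\succ0$.

Let $\langle\cdot,\cdot\rangle_S$ be the bilinear form on trajectories associated with $\sum_tc_S$. Let $w$ and $w'$ be the optimal trajectories for $M$ and $S$ from the same state, and put $e=w'-w$. Since $e$ starts at zero, optimality gives $\langle w,e\rangle_M=\langle w',e\rangle_S=0$. Using $M\succeq I$, we obtain
$$\|e\|_M^2=\langle w',e\rangle_M-\langle w',e\rangle_S\le\gamma\|w'\|_M\|e\|_M .$$
Since $\|w'\|^2_M=\|w\|_M^2+\|e\|_M^2$, it follows that $\|w'\|_M^2\le\|w\|_M^2/(1-\gamma^2)$. ∎

### C. Learning and Communication Cost

Each gain in step 3 solves a single-agent LQR problem with a rescaled state weight. It can be learned by the policy iteration of [4], under that method's assumptions of controllability, a stabilizing initial gain and persistent excitation. For a fixed instance, stability is an open condition and the cost is continuous in the gains, so Theorem 1 holds in the limit of learning. We claim no sample bound.

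In Algorithm 1, information travels only through nodes of degree $O(1/\varepsilon)$. The number of states used by any one agent is therefore bounded by a function of $\varepsilon$ alone. The matrices $Y_j$ are computed once, centrally, from the whole graph.

## V. Example

We now show that a polynomial dependence on $1/\varepsilon$ is unavoidable. No symmetry or other structure is imposed on the gain.

**Theorem 3.** *For every integer $r\ge1$, there is a controllable single-input plant of order at most $Cr$, with $A$ stable and $\Sigma=I$, that has the following property. On every cycle with $N\ge Cr$ nodes, $J^*>0$ and every stabilizing $r$-local gain satisfies*
$$J(\mathbf K)\ge(1+c/r^2)\,J^*.$$

The example uses Bode's classical observation that a sharp change in magnitude produces a large phase [18]. This phase spreads the optimal return difference over a long distance. We show that a near-optimal gain must reproduce it on most directions. The following lemma controls the accumulated error by a counting argument of Birman–Schwinger type.

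**Lemma 4.** *Let $D_1,\dots,D_s\in\mathbb C^{N\times N}$ and $0<\tau\le1/2$. Then $(I+D_1)\cdots(I+D_s)-I$ is the sum of a matrix of norm at most $2\tau$ and a matrix of rank at most $k_0:=2s\tau^{-2}\sum_k\|D_k\|_F^2$.*

*Proof.* Define the linear map
$$\Phi(v_0,v_1,\dots,v_s)=\Big(D_k\big(\sqrt s\,v_0+\textstyle\sum_{j>k}v_j\big)\Big)_{k=1}^s .$$
We have $\|\Phi\|_F^2\le\tau^2k_0$. Hence $\Phi$ has norm at most $\tau$ on a subspace of codimension at most $k_0$.

For $y\in\mathbb C^N$, put $v_k=D_k(I+D_{k+1})\cdots(I+D_s)y$ and $v=(v_1,\dots,v_s)$. Then $v=\Phi(y/\sqrt s,v)$, and $v$ is linear in $y$. For $y$ in a subspace of codimension at most $k_0$, we therefore have $|v|^2\le\tau^2(|y|^2/s+|v|^2)$. On that subspace,
$$|(I+D_1)\cdots(I+D_s)y-y|=\Big|\sum_kv_k\Big|\le\sqrt s\,|v|\le2\tau|y|.$$
Split the matrix along this subspace and its orthogonal complement. ∎

*Proof of Theorem 3.* Let $\ell\ge2$ be an integer, to be fixed in Step 3, and let $N\ge13\ell$.

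**Step 1: the plant.** Define
$$\varphi(t)=\sum_{k=0}^\ell\frac{2^kt}{1+4^kt^2},\qquad g(\omega)=\frac{5+\varphi(\cos\omega)}{15}.$$
The function $\varphi$ is odd. For $t>0$ its $k$-th term is at most $\min\{2^kt,(2^kt)^{-1}\}$, so $0<\varphi(t)\le4$. For $2^{-\ell}\le t\le1$, some $2^kt$ lies in $[1,2]$, so $\varphi(t)\ge2/5$.

Thus $1/15\le g\le3/5$, and $g$ is a ratio of positive even trigonometric polynomials of degree $2\ell+2$. Fejér–Riesz factorization, followed by one delay, gives a real, stable, strictly proper transfer function of degree at most $2\ell+3$ whose squared modulus on the unit circle is $g$. Take a minimal realization $(A,B,C_0)$, and set $Q=C_0^\top C_0$ and $R=1$.

Put $b(z)=(zI-A)^{-1}B$, $w_k=\mathrm i(1+2^{-k})$ and
$$\Sigma_0=\sum_{k=0}^\ell2^{-k}\operatorname{Re}\big(b(w_k)b(w_k)^*\big).$$
The state $b(w_k)=\sum_{t\ge0}A^tBw_k^{-t-1}$ is produced by a past input of energy $(|w_k|^2-1)^{-1}\le2^{k-1}$. Its free output therefore has energy at most $\frac35\,2^{k-1}$. For the observability Gramian $\mathcal O$, this gives $\operatorname{tr}(\Sigma_0\mathcal O)\le\frac3{10}(\ell+1)$.

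Let $\Sigma$ be $\Sigma_0$ plus a positive multiple of $I$, small enough that $\operatorname{tr}(\Sigma\mathcal O)\le(\ell+1)/3$. Since $\operatorname{tr}M=3N$,
$$0<J^*\le J(0)\le N(\ell+1).\tag{7}$$
A final change of state coordinates makes $\Sigma=I$ and affects neither costs nor locality. We work in the present coordinates.

**Step 2: the optimal phase.** The spectrum of $M$ lies in $[1,5]$. For $q$ in this interval, let $f_q(z)=1+K(q)b(z)$. This function has no zeros or poles in $|z|\ge1$, and $f_q(\infty)=1$. The return difference identity reads
$$\Gamma(q)|f_q(e^{\mathrm i\omega})|^2=1+qg(\omega)\in[1,4].$$
By the maximum principle for $f_q$ and $1/f_q$, we have $1\le\Gamma(q)\le4$ and
$$\tfrac12\le|f_q(z)|\le2\qquad(|z|\ge1).\tag{8}$$

Let $\rho=|w_\ell|$. The Schwarz integral formula gives a continuous argument of $f_q(w_\ell)$:
$$\psi(q)=-\frac1{2\pi}\int_{-\pi}^\pi\chi(\omega)\log(1+qg(\omega))\,d\omega,\qquad\chi(\omega)=\frac{\rho\cos\omega}{1+\rho^2-2\rho\sin\omega}.$$
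Differentiating and pairing $\omega$ with $\pi-\omega$ yields
$$-\psi'(q)=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\chi(\omega)\,\frac{2\varphi(\cos\omega)/15}{(1+qg(\omega))(1+qg(\pi-\omega))}\,d\omega .$$
The fraction lies in $[0,1]$, and it is at least $1/300$ when $\cos\omega\ge2^{-\ell}$.

On this interval $\chi\ge0$, with primitive $-\frac12\log(1+\rho^2-2\rho\sin\omega)$. Its full integral is $\log(2^{\ell+1}+1)\le2\ell$. At $\omega=\arccos2^{-\ell}$, the argument of the logarithm is at most $5\cdot4^{-\ell}$. Hence the integral of $\chi$ from $0$ to that point is at least $(\ell-1)\log2$. For an absolute $c_0\in(0,1)$, we conclude that
$$c_0\ell\le-\psi'(q)\le\ell\qquad(1\le q\le5).\tag{9}$$

**Step 3: the optimal return difference is not local.** Let $Z(z)=I+K(M)(I\otimes b(z))$. This matrix is circulant, with eigenvalues $f_{3-2\cos\theta}(z)$ for $\theta\in(2\pi/N)\mathbb Z$. By (8), $\|Z(z)\|\le2$ and $\|Z(z)^{-1}\|\le2$ for $|z|\ge1$.

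Write $\lambda(\theta)$ for the eigenvalues of $Z(w_\ell)$, and $a_j$ for its entries at offset $j\in(-N/2,N/2]$. Choose a multiple $h$ of $2\pi/N$ in $[1/(2\ell),1/\ell]$. For $\theta\in[\pi/6,\pi/2]$, replacing $\theta$ by $\theta+h$ increases $3-2\cos\theta$ by an amount in $[h,2h]$. By (9), the argument of $\lambda$ then decreases by an amount in $[c_0/2,2]$. By (8),
$$|\lambda(\theta+h)-\lambda(\theta)|\ge\sin(c_0/4).$$
At least $N/12$ grid points lie in that interval, so Parseval's identity gives
$$\sum_j|a_j|^2|e^{\mathrm ijh}-1|^2\ge c_1:=\frac{\sin^2(c_0/4)}{12},\qquad\sum_j|a_j|^2\le4 .$$
The terms with $|j|\le4r$ contribute at most $64r^2/\ell^2$ to the first sum. Fix $\ell=\lceil12r/\sqrt{c_1}\rceil$, so that this is at most $c_1/2$. Then $\sum_{|j|>4r}|a_j|^2\ge c_1/8$.

Divide the cycle into arcs of between $r$ and $2r$ nodes, and mark each arc independently with probability $1/2$. Let $V$ be the union of the marked arcs. Let $U$ be the union of the unmarked arcs whose two neighbors are also unmarked. An ordered pair of nodes at distance greater than $4r$ lies in $U\times V$ with probability $1/16$. For some outcome, the submatrix with rows $U$ and columns $V$ therefore satisfies
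$$\|Z(w_\ell)_{UV}\|_F^2\ge c_2N,\qquad\operatorname{dist}(U,V)>r,\tag{10}$$
where $c_2=c_1/128$.

**Step 4: the cost controls the return difference.** Let $\mathbf K$ be stabilizing and $r$-local, with $J(\mathbf K)=(1+\varepsilon)J^*$. Put
$$X(z)=I+\mathbf K(I\otimes b(z)),\qquad\Theta(z)=X(z)Z(z)^{-1}.$$
The matrix $X(z)$ is $r$-local. It is invertible for $|z|\ge1$, since its determinant is the ratio of the closed-loop and open-loop characteristic polynomials.

Along the closed loop, let $v_t=u_t+K(M)x_t$ and $\mathcal E(x_0)=\sum_t|v_t|^2$, extended to complex initial states. From (1), $\Gamma(M)\succeq I$ and $\Sigma\succeq\Sigma_0$, we get
$$\sum_{k=0}^\ell2^{-k}\sum_{i=1}^N\mathcal E(e_i\otimes b(w_k))\le\varepsilon J^*.\tag{11}$$

Take $x_0=y\otimes b(w)$ with $|w|>1$. For $|z|>1$ with $z\ne w$, use the transform $\hat u(z)=\sum_tu_tz^{-t-1}$, and put $\xi=\hat u(z)-y/(z-w)$. The resolvent identity gives $\hat x=\xi\otimes b(z)+y\otimes b(w)/(z-w)$. Hence
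$$0=\hat u+\mathbf K\hat x=X(z)\xi+\frac{X(w)y}{z-w},\qquad\hat v=Z(z)\xi+\frac{Z(w)y}{z-w}.$$
Eliminating $\xi$, we find
$$(z-w)\hat v(z)=\big(I-\Theta(z)^{-1}\Theta(w)\big)Z(w)y .$$
By Cauchy–Schwarz, $|\hat v(z)|^2\le\mathcal E(x_0)/(|z|^2-1)$. Summing over $y=e_i$ and using $\|Z(w)^{-1}\|\le2$ gives
$$\|\Theta(z)^{-1}\Theta(w)-I\|_F^2\le\frac{4|z-w|^2}{|z|^2-1}\sum_i\mathcal E(e_i\otimes b(w)).\tag{12}$$

Set $w_{-1}=\infty$, where $\Theta=I$, and let $D_k=\Theta(w_{k-1})^{-1}\Theta(w_k)-I$ for $0\le k\le\ell$. For $(z,w)=(w_{k-1},w_k)$, the prefactor in (12) is at most $4\cdot2^{-k}$, with $k=0$ read as a limit. By (7) and (11),
$$\sum_{k=0}^\ell\|D_k\|_F^2\le4\varepsilon N(\ell+1).$$

**Step 5: conclusion.** We have $\Theta(w_\ell)=(I+D_0)\cdots(I+D_\ell)$ and $X-Z=(\Theta-I)Z$. By Lemma 4, $X(w_\ell)-Z(w_\ell)$ is the sum of a matrix of norm at most $4\tau$ and a matrix of rank at most $8\varepsilon(\ell+1)^2N/\tau^2$.

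Locality gives $X(w_\ell)_{UV}=0$. So at most that many singular values of $Z(w_\ell)_{UV}$ exceed $4\tau$, and none exceeds $2$. By (10),
$$c_2\le\frac{32\varepsilon(\ell+1)^2}{\tau^2}+16\tau^2 .$$
Taking $\tau^2=c_2/32$ yields $\varepsilon\ge c_2^2/(2048(\ell+1)^2)$. Since $\ell=O(r)$, the theorem follows. ∎

**Remark 1.** The plant in Theorem 3 depends on $r$, though not on $N$. This is consistent with the exponential bound of [5] for each fixed plant, and shows that the dependence of its constants on the plant cannot be removed.

## VI. Conclusion

For identical decoupled agents with the cost and initial states of §III, the communication radius can be chosen before either the plant or the graph is known. Let $r(\varepsilon)$ be the least radius at which static linear feedback achieves the ratio $1+\varepsilon$ for all plants and all finite simple graphs. For small $\varepsilon$, we have shown that
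$$c\,\varepsilon^{-1/2}\le r(\varepsilon)\le C\varepsilon^{-4}\log^3(2/\varepsilon).$$
On cycles, the exact order is $\varepsilon^{-1/2}$.

We have not determined the exponent for general graphs. It is also open whether Theorem 1 extends to arbitrary edge weights, whether it holds for every individual initial state, and whether the matrices $Y_j$ can be computed from local information.
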